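# Parameter-Dependent Quadratic Stability Is EXPTIME-Complete for LPV Systems with Two Rate-Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of deciding whether a linear parameter-varying system with affine dependence and bounded parameter rates has a Lyapunov function that is quadratic in the state and depends freely on the parameters. The problem is posed with a gap: for data of $b$ bits, either the Lyapunov inequalities hold with margin $2^{-b}$ or they are infeasible. We prove that this problem is EXPTIME-complete in continuous time (CT) and in discrete time (DT). Hardness holds with two parameters and one fixed, large state dimension. Without any unproved complexity assumption, every deterministic algorithm needs $2^{\Omega(\sqrt b)}$ steps on infinitely many instances. The same bound applies to approximating the certifiable rate within a factor $2^{cb}$, for some $c>0$, and, in CT, to computing $b$ bits of the certifiable $\mathscr L_2$-gain. In contrast, polynomial space suffices to prove that the feasible instances are stable, and to decide the CT problem with one parameter. An example shows that polynomial or rational Lyapunov matrices can require degree $2^{\Omega(b)}$.

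## I. Introduction

Much of the analysis of *linear parameter-varying* (LPV) systems with bounded rates rests on one convex condition: the existence of a Lyapunov function $x^\top\mathcal K(p)x$ [1]–[3]. The unknown $\mathcal K$ is a function, and it must satisfy a *linear matrix inequality* (LMI) at every parameter value. Finite tests are obtained by 1) affine parametrization with partial-convexity [1], [2]; 2) slack variables [4]; 3) sum-of-squares and Pólya relaxations [5]; or 4) grids and splines [3], [6], [7].

Cox, Weiland, and Tóth [1] observe that many such tests are either conservative or expensive, and they look for a small and accurate test that covers both the *continuous-time* (CT) and the *discrete-time* (DT) case. This raises the question of whether a cheap test can come close to the condition that all these methods approximate.

Known hardness results do not settle the question. Robust and switched stability problems are NP-hard [8]–[10], but the reductions let the dimensions grow. Boundedness of matrix products is undecidable [11], but that result concerns the exact stability boundary. The PSPACE-completeness theorem of [12] concerns whether a family of LMIs is a valid criterion, and not whether it is feasible. When the dimensions are fixed, robust stability with frozen parameters, quadratic stability, and affine quadratic stability are all decidable in polynomial time, since each is a sentence in a fixed number of real variables [13]. For frozen parameters in CT, a Lyapunov matrix of degree $2n_\mathrm x n_\mathrm p$ suffices [14], where $n_\mathrm x$ and $n_\mathrm p$ are the numbers of states and parameters.

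We show that a finite, positive rate bound changes the situation. For data of $b$ bits and a margin $2^{-b}$, the contributions are as follows.

1. Certification is EXPTIME-complete in CT and in DT, already with two parameters and a fixed state dimension. This gives an unconditional lower bound on the running time, which survives an exponential gap in the rate bound.
2. A polynomial-space algorithm proves stability of every system that has a certificate with this margin. Unless PSPACE equals EXPTIME, the convex sufficient condition is therefore harder than the stability question it replaces. Under the same assumption, two is the least number of parameters that gives EXPTIME-hardness in CT.
3. In CT, computing $b$ bits of the best certifiable $\mathscr L_2$-gain is equally hard, even for systems with a guaranteed decay rate.
4. With two parameters and a fixed state dimension, the degree of a polynomial or rational $\mathcal K$ may have to grow as a power of the inverse margin.

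The proof uses the parameter square as a memory. Each block of the state has an almost undamped direction that rotates with an *address* $a(p)$. On this direction, every Lyapunov matrix is nearly constant along the level curves of the address, but it may vary across them. It therefore stores a function of one variable. The level curves carry the values of this function to different places on an edge of the square, where the dynamics impose linear inequalities among them.

Several ingredients are borrowed. The simulation of exponential time by a polynomial-space machine with choices and public coins is due to Fortnow and Lund [15] and uses the sum-check protocol [16]. Encoding tapes by affine maps is classical [17], as are singular perturbations [18] and the interpolation weights of [19]. Lower bounds on the degree of Lyapunov functions in the *state* appear in [20], [21]. Like our example, [21] counts forced sign changes.

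Section II fixes the system class, and Section III states the main results. Section IV proves hardness. Performance is treated in Section V and the example in Section VI. Section VII concludes.

## II. Linear parameter-varying systems

### A. LPV state-space representation

We study
$$\xi x(t)=\mathcal A(p(t))x(t),\qquad \mathcal A(p)=A_0+\sum_{i=1}^{n_\mathrm p}A_ip_i,\tag{1}$$
with $x(t)\in\mathbb R^{n_\mathrm x}$. Here $\xi$ is the time derivative in CT and the forward shift in DT. Put $\mathbb P=[0,1]^{n_\mathrm p}$ and $\mathbb V_\nu=[-\nu,\nu]^{n_\mathrm p}$. A scheduling trajectory is *$\nu$-admissible* if it satisfies:

**A1** The trajectory stays in $\mathbb P$. In CT, it is Lipschitz with $\dot p\in\mathbb V_\nu$ almost everywhere. In DT, $p(t+1)-p(t)\in\mathbb V_\nu$.

### B. Notation

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbf e_i$ is a coordinate vector. For $K,K'\succ0$, a matrix $\Psi$ is a *contraction from $K$ to $K'$* if $\Psi^\top K'\Psi\preceq K$. A rational number has $b$ bits if its numerator and denominator are at most $2^b$ in absolute value. See [22] for complexity classes, the time hierarchy theorem, and Savitch's theorem.

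Suppose that all products of consecutive factors of $U_k\cdots U_1$ have norm at most $\Lambda\ge1$, and that $\|U_j'-U_j\|\le\varepsilon$ for all $j$. Expanding the product gives
$$\|U'_k\cdots U'_1-U_k\cdots U_1\|\le\Lambda\big((1+\Lambda\varepsilon)^k-1\big).\tag{2}$$

## III. Parameter-dependent quadratic stability

Let $\mathcal K$ be a symmetric matrix function on $\mathbb P$, continuously differentiable in CT and arbitrary in DT. Define
$$\begin{aligned}\mathcal L_\mathrm c(p,r)&=\mathcal A^\top(p)\mathcal K(p)+\mathcal K(p)\mathcal A(p)+\textstyle\sum_i r_i\,\partial_i\mathcal K(p),\\ \mathcal L_\mathrm d(p,r)&=\mathcal A^\top(p)\mathcal K(p+r)\mathcal A(p)-\mathcal K(p).\end{aligned}$$
We write $\mathcal L$ for the relevant one. Inequalities on $\mathcal L$ are required for all $(p,r)\in\mathbb P\times\mathbb V_\nu$, subject to $p+r\in\mathbb P$ in DT.

**Definition 1 (Certificate).** The function $\mathcal K$ is a *$\nu$-certificate* if $\mathcal K\succ0$ and $\mathcal L\preceq0$. It has *margin* $\rho>0$ if $\rho I\preceq\mathcal K\preceq I$ and $\mathcal L\preceq-\rho I$.

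Given a $\nu$-certificate, the transition matrix along a $\nu$-admissible trajectory from $p$ to $p'$ is a contraction from $\mathcal K(p)$ to $\mathcal K(p')$. A positive margin gives exponential stability.

**Definition 2 (Certification problem).** An instance of the *parameter-dependent quadratic stability* (PDQS) problem consists of an integer $b$, written in unary, and of matrices $A_i$ and a bound $\nu>0$ with $b$-bit rational entries. The instance is *positive* if there is a $\nu$-certificate with margin $2^{-b}$. It is *negative* if there is no $\nu$-certificate. An algorithm must accept the positive instances and reject the negative ones.

A reduction to this problem must produce only positive or negative instances. Hardness therefore carries over to ordinary feasibility of the Lyapunov inequalities, strict or not.

**Theorem 1 (Complexity of PDQS).** *There are an integer $n_0$ and a constant $c>0$ such that the following hold in both CT and DT.*

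*(i) The PDQS problem is EXPTIME-complete. It is EXPTIME-hard already for $n_\mathrm p=2$ and $n_\mathrm x=n_0$, with $\nu=1$ in CT.*

*(ii) Every deterministic Turing machine that solves it for these dimensions takes more than $2^{c\sqrt b}$ steps on infinitely many instances.*

*(iii) Both hardness statements remain true if the negative instances are promised to have no $(2^{-cb}\nu)$-certificate.*

The proof is given in Section IV. The corresponding upper bounds follow from discretization.

**Theorem 2 (Upper bounds).** *Let $B=2^bn_\mathrm xn_\mathrm p$.*

*(i) In CT and in DT, the PDQS problem can be solved in time $B^{O(n_\mathrm p)}$.*

*(ii) In CT with $n_\mathrm p=1$, it can be solved in polynomial space.*

*(iii) In CT and in DT, there is a polynomial-space algorithm that accepts every positive instance and accepts only systems that are uniformly exponentially stable under A1.*

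*Proof:* See Appendix A. ∎

**Remark 1.** Consider any deterministic polynomial-time test whose success implies that a certificate exists. By Theorem 1(iii), there are infinitely many positive instances on which it fails even after the rate bound is divided by $2^{\Omega(b)}$. No choice of basis functions, multipliers, or slack variables avoids this.

**Remark 2.** The hard instances are stiff and have exponentially small margins. In DT they also have a small $\nu$, as arises from fast sampling. By Theorem 2(i), some use of large or small numbers is necessary for hardness when $n_\mathrm p$ is fixed.

## IV. Hardness with two parameters

### A. Functional inequalities

A *pattern* consists of an integer $m$, a constant $C_0$, and finitely many rules $\tau$. Each rule has a rational constant $d_\tau$ and integer coefficients $c_{\tau,1},\dots,c_{\tau,m}$ that sum to zero.

Let $N$ be a large integer. Let $\varphi_1,\dots,\varphi_m:[0,1]\to[0,1]$ be nondecreasing affine maps whose coefficients have $O(\log N)$ bits. A function $f:[0,1]\to\mathbb R$ is an *$\varepsilon$-solution* if
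$$\sum_{q=1}^m c_{\tau,q}f(\varphi_q(t))+d_\tau\le\varepsilon\qquad\text{for all }\tau\text{ and all }t\in[0,1].\tag{3}$$
A *regular solution* is a $0$-solution of class $C^3$ with $|f^{(j)}|\le C_0N^j$ for $j=0,\dots,3$. Throughout this section the pattern is fixed, and the implied constants do not depend on $N$ or on the maps $\varphi_q$.

**Lemma 1 (A hard pattern).** *There are an EXPTIME-complete language $\mathsf L\notin\mathrm{DTIME}(2^\ell)$, a pattern, and a polynomial-time map from words $\omega$ of length $\ell$ to data $(N,\varphi_1,\dots,\varphi_m)$ with $\log N=\Theta(\ell^2)$, such that:*

*(i) if $\omega\notin\mathsf L$, there is a regular solution;*

*(ii) if $\omega\in\mathsf L$, there is no $\varepsilon$-solution with $\varepsilon\le1/(C_0N^2)$.*

*Proof:* See Appendix B. ∎

### B. A system with rational dependence

We first encode (3) in a CT system whose dependence on $p\in[0,1]^2$ is rational. Fix the scales
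$$\theta=N^{-9},\qquad\delta=N^{-13},\qquad\Delta=N^{-26}.$$
Add an index $q=0$ with $\varphi_0\equiv0$ and $c_{\tau,0}=0$. The state $x\in\mathbb R^n$, with $n=2(m+1)$, has one block of size two for each $q=0,\dots,m$. The address of block $q$ is
$$a_q(p)=(1-p_2)p_1+p_2\varphi_q(p_1)\in[0,1].$$
It equals $p_1$ on the lower edge $p_2=0$ and $\varphi_q(p_1)$ on the upper edge $p_2=1$. Define the orthonormal vectors
$$v(a)=\frac1{1+a^2}\begin{bmatrix}1-a^2\\2a\end{bmatrix},\qquad\eta(a)=\frac1{1+a^2}\begin{bmatrix}-2a\\1-a^2\end{bmatrix}.$$
They satisfy $v'=\kappa\eta$ and $\eta'=-\kappa v$, where $\kappa=2/(1+a^2)$. Let $v_q(p),\eta_q(p)\in\mathbb R^n$ equal $v(a_q(p))$ and $\eta(a_q(p))$ in block $q$, and zero elsewhere.

Three kinds of matrices are used.

1) The *transport matrix* is $J_0(p)=-\sum_q\eta_q\eta_q^\top$.

2) The *test matrix* for $g\in\mathbb R^{m+1}$ and $\sigma\in\{\pm1\}^{m+1}$ is
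$$J(p)=\Gamma\Pi-\Pi\Gamma+\Pi\Gamma\Pi-(I-\Pi),$$
where $u=\sum_q\sigma_qv_q$, $\Pi=uu^\top/(m+1)$, and $\Gamma=\operatorname{diag}_q(g_qI_2)$. It satisfies
$$Ju=\Gamma u,\qquad\tfrac12(J+J^\top)=\frac{\sum_qg_q}{m+1}\,\Pi-(I-\Pi).\tag{4}$$
The *lower tests* use $g=\pm(\mathbf e_q-\mathbf e_0)$ for $q=1,\dots,m$. The *upper tests* use $g=(c_{\tau,q})_q+\theta d_\tau\mathbf e_0$ for each $\tau$. Every $g$ is combined with every $\sigma$.

3) The *mixing matrices* are $-2I$ and $-2I+\mathbf e_i\mathbf e_j^\top$ for $1\le i,j\le n$.

Assign the lower tests and one copy of the mixing matrices to the lower edge. Assign the upper tests and a second copy to the upper edge. Number all these matrices $J_1,J_2,\dots$. Give $J_j$ the height $\pi_j=j\Delta$ if it belongs to the lower edge, and $\pi_j=1-j\Delta$ otherwise. Define the weights
$$\lambda_0(p_2)=\Big(1+\sum_{j\ge1}\frac{\Delta^2}{(p_2-\pi_j)^2}\Big)^{-1},\qquad\lambda_j(p_2)=\frac{\Delta^2\lambda_0(p_2)}{(p_2-\pi_j)^2},$$
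extended by continuity. They are nonnegative and sum to one. For $j\ge1$ we have $\lambda_j\le\min\{1,\Delta^2/(p_2-\pi_j)^2\}$, and
$$\lambda_j(\pi_j)=1,\qquad\lambda_j(p_2)\,|p_2-\pi_j|\le\Delta,\qquad\int_0^1(1-\lambda_0)\,dp_2=O(\Delta).\tag{5}$$

The rational system is
$$\dot x=\hat{\mathcal A}(p)x,\qquad\hat{\mathcal A}(p)=\sum_{j\ge0}\lambda_j(p_2)J_j(p)-\delta I.\tag{6}$$
We have $\hat{\mathcal A}=O(1)$ and, by (4), $\hat{\mathcal A}+\hat{\mathcal A}^\top\preceq O(\theta)I$. Hence its transition matrices $\hat\Phi$ over times up to $3N$ have norm at most $2$.

**Lemma 2 (From solutions to certificates).** *Suppose that a regular solution exists and $N$ is large. Then (6) has a $1$-certificate $\hat{\mathcal K}=I+O(N^{-8})$ with $\hat{\mathcal L}_\mathrm c\preceq-\delta I$. Its first and second derivatives are continuous and $O(1)$.*

*Proof:* Let $f$ be the solution, and put
$$H(a)=fI_2+\frac{f'}{2\kappa}\big(v\eta^\top+\eta v^\top\big),\qquad\hat{\mathcal K}(p)=I+\theta\operatorname{diag}_qH(a_q(p)).$$
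Then $H^{(j)}=O(N^{j+1})$ for $j\le2$. Since $(v\eta^\top+\eta v^\top)'=2\kappa(\eta\eta^\top-vv^\top)$,
$$v^\top Hv=f,\qquad v^\top H'v=0.\tag{7}$$
For $r\in\mathbb V_1$, the matrix $\dot K=\sum_ir_i\partial_i\hat{\mathcal K}$ has norm $O(\theta N^2)$. By (7), its quadratic form vanishes on $S_0=\operatorname{span}\{v_0,\dots,v_m\}$.

Fix $p$ and $r$, and let
$$Q_j(x)=2x^\top\hat{\mathcal K}J_jx+x^\top\dot Kx.$$
For $j\ge1$, let $S_j=\operatorname{span}\{u\}$ if $J_j$ is a test matrix and $S_j=\{0\}$ if it is a mixing matrix. Split $x=x'+x''$ with $x'\in S_j$ and $x''\perp S_j$. For all three kinds of matrices,
$$x^\top J_jx\le x'^\top J_jx'-|x''|^2.$$
The quadratic form $Q_j(x)-2x^\top J_jx$ has norm $O(\theta N^2)$. Therefore
$$\begin{aligned}Q_j(x)&\le Q_j(x')-2|x''|^2+O(\theta N^2)|x''||x|\\&\le Q_j(x')+O(\theta^2N^4)|x|^2.\end{aligned}\tag{8}$$

For the transport and mixing matrices, $Q_j(x')=0$. For a test matrix, (4) and (7) give
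$$Q_j(u)=2\sum_qg_q\big(1+\theta f(a_q(p))\big).$$
For a lower test, this vanishes on the lower edge. For an upper test, it is at most $O(\theta^2)$ on the upper edge, by (3). In both cases it is $O(\theta N)$-Lipschitz in $p_2$. By (5), $\lambda_j$ times the distance to the relevant edge is $O(\Delta)$.

Summing (8) with the weights $\lambda_j$ gives
$$\hat{\mathcal L}_\mathrm c\preceq O(\theta^2N^4+\theta N\Delta)I-2\delta\hat{\mathcal K}=O(N^{-14})I-2\delta\hat{\mathcal K}\preceq-\delta I.\qquad∎$$

The converse assumes neither regularity nor a bound on the condition number. It also tolerates errors in the transition matrices, which will allow us to remove the rational dependence.

**Lemma 3 (From certificates to solutions).** *Let $N$ be large and let $\hat{\mathcal K}(p)\succ0$ on $\mathbb P$. Suppose that for every $(1/N)$-admissible CT trajectory on $[0,T]$, with $T\le2N$, there is a contraction $\Psi$ from $\hat{\mathcal K}(p(0))$ to $\hat{\mathcal K}(p(T))$ such that*
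$$\|\Psi-\hat\Phi(T,0)\|\le N^{-24}.\tag{9}$$
*Put $k_q(p)=v_q^\top\hat{\mathcal K}(p)v_q$ and $k(a)=k_0(a,0)$. Then $f(a)=k(a)/(\theta k(0))$ is an $O(N^{-3})$-solution.*

*Proof:* We establish i) inequalities at each point of the two edges, ii) equalities between the edges, and iii) the rules (3).

*Part i.* Let $p$ lie on the lower or the upper edge, and let $J_j$ belong to that edge. Move vertically at speed $1/N$ to the height $\pi_j$, rest there for a time $s\le1$, and return. The travel time is $O(N\Delta)$. During the rest, $\hat{\mathcal A}=J_j(p)+O(\delta)$ by (5). Hence there is a contraction from $\hat{\mathcal K}(p)$ to itself of the form
$$\Psi=\exp(sJ_j(p))+O(s\delta+N^{-24}).\tag{10}$$

First take $s=1$ and the mixing matrices. Their exponentials do not depend on $N$, and they span $\mathbb R^{n\times n}$. For large $N$, every matrix of spectral norm one is therefore a linear combination of the contractions (10) with coefficients $O(1)$. Its operator norm with respect to $\hat{\mathcal K}(p)$ is then $O(1)$. Apply this to the rank-one matrix that maps a unit eigenvector for the least eigenvalue of $\hat{\mathcal K}(p)$ to one for the largest. We obtain
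$$\|\hat{\mathcal K}(p)\|\,\|\hat{\mathcal K}(p)^{-1}\|=O(1)\quad\text{on both edges}.\tag{11}$$

Next take $s=N^{-12}$ and a test matrix. By (4) and (10), $\Psi u=u+s\Gamma u+O(N^{-24})$. The contraction property gives
$$u^\top\hat{\mathcal K}(p)\Gamma u\le O(N^{-12})\|\hat{\mathcal K}(p)\|.$$
Averaging over $\sigma$ removes the cross terms between different blocks. With (11), this yields
$$\sum_qg_qk_q(p)\le O(N^{-12})\,k_0(p)\tag{12}$$
for every $g$ assigned to the edge that contains $p$.

*Part ii.* Fix $q$ and $t$. Put $a=\varphi_q(t)$ and $\alpha=\max\{\varphi_q',N^{-13}\}\le1$. The curve
$$p_1=\frac{(1-p_2)a+p_2\alpha t}{1-p_2+p_2\alpha},\qquad0\le p_2\le1,$$
joins $(a,0)$ to $(t,1)$ within $\mathbb P$. It is monotone, and $|dp_1/dp_2|\le1/\alpha\le N^{13}$. Along it,
$$a_q(p)-a=p_2(\varphi_q'-\alpha)(p_1-t)=O(N^{-13}).$$

Traverse the curve in either direction with $|\dot p_1|+|\dot p_2|=1/N$. This takes a time $T\le2N$. By (5), the time integral of $1-\lambda_0$ is $O(N^{14}\Delta)=O(N^{-12})$. Let $\bar v$ be the common value of $v_q$ at the two ends. Along the curve $J_0\bar v=O(N^{-13})$, so
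$$\hat\Phi(T,0)\bar v-\bar v=\int_0^T\hat\Phi(T,s)\hat{\mathcal A}(p(s))\bar v\,ds=O(N^{-12}).$$
By (9) and (11), the final value of $k_q$ is at most $1+O(N^{-12})$ times its initial value. Using both directions,
$$k_q(t,1)=\big(1+O(N^{-12})\big)\,k_q(\varphi_q(t),0).\tag{13}$$

*Part iii.* Scale $\hat{\mathcal K}$ so that $k(0)=1$. The lower tests in (12) give $k_q(a,0)=(1+O(N^{-12}))k(a)$. Since $\varphi_0\equiv0$, (13) gives $k_0(t,1)=1+O(N^{-12})$. By (11), all $k_q(t,1)$ are then $O(1)$. Hence
$$k_q(t,1)=k(\varphi_q(t))+O(N^{-12}).$$
The upper tests in (12) now read
$$\sum_qc_{\tau,q}k(\varphi_q(t))+\theta d_\tau\le O(N^{-12}).$$
Division by $\theta$ completes the proof. ∎

### C. Affine dependence in CT and DT

**Theorem 3 (Embedding).** *Fix a pattern. For large $N$, one can compute a system (1) and a rate bound $\nu$ from $N$ and the $\varphi_q$, in time polynomial in $\log N$. The system has $n_\mathrm p=2$, a state dimension that depends only on the pattern, and data of $O(\log N)$ bits. The rate bound is $\nu=1$ in CT and $\nu=h$ in DT, where $h$ is a fixed power of $1/N$. Moreover:*

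*(i) if a regular solution exists, there is a $\nu$-certificate with margin $N^{-O(1)}$;*

*(ii) if there is a $(\nu/N)$-certificate, an $O(N^{-3})$-solution exists.*

*In CT, (ii) remains true if a constant matrix of norm at most $h$ is added to $\mathcal A$.*

*Proof:* We i) realize (6) with additional fast states, ii) lift the certificate of Lemma 2, iii) compare transition matrices, and iv) remove the fast states from an arbitrary certificate.

*Part i.* Write $\hat{\mathcal A}=R/D$, where
$$R(p)=\sum_{i,j}R_{ij}p_1^ip_2^j,\qquad D(p)=\sum_{i,j}D_{ij}p_1^ip_2^j,$$
and $D$ is scalar. The indices range over a fixed square, and the coefficients have $O(\log N)$ bits. We take $D$ to be the product of fixed powers of the $1+a_q^2$ and of
$$\prod_i(p_2-\pi_i)^2+\Delta^2\sum_j\prod_{i\ne j}(p_2-\pi_i)^2.$$
The heights are at least $\Delta$ apart, so $D\ge N^{-O(1)}$ on $\mathbb P$.

For $y=(y_{ij})$ with $y_{ij}\in\mathbb R^n$, consider the equations
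$$y_{ij}=p_1y_{i-1,j}\ \ (i\ge1),\qquad y_{0j}=p_2y_{0,j-1}\ \ (j\ge1),\qquad\sum_{i,j}D_{ij}y_{ij}=x.$$
Write them as $M(p)y=B_0x$, with $M$ square and affine and $B_0$ constant. Elimination gives $\det M=\pm D^n$ and $y_{ij}=p_1^ip_2^jx/D$. Hence $\|M^{-1}\|\le N^{O(1)}$. With $Cy=\sum_{i,j}R_{ij}y_{ij}$, we have $CM^{-1}B_0=\hat{\mathcal A}$.

The CT system has the state $X=(x,y,\zeta)$ and the equations
$$\dot x=Cy,\qquad\mu\dot y=-M^\top(p)\zeta,\qquad\mu\dot\zeta=M(p)y-\zeta-B_0x.\tag{14}$$
Its matrix $\mathcal A(p)$ is affine. The DT system has the matrix $I+h\mathcal A(p)$. Below, first $\mu$ and then $h$ are chosen as sufficiently high fixed powers of $1/N$.

Introduce $e=(e_1,e_2)=(y-M^{-1}B_0x,\ \zeta)$ and
$$W=|e_1|^2+\tfrac12|e_2|^2+\tfrac12|e_2-M^{-\top}e_1|^2.$$
For constant $p$, the derivative of $W$ along $\dot e_1=-M^\top e_2$, $\dot e_2=Me_1-e_2$ equals $-|e|^2$. Consequently there is a $\Lambda=N^{O(1)}$, independent of $\mu$, such that along (14) with $\dot p\in\mathbb V_1$,
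$$\begin{gathered}\tfrac12|e|^2\le W\le\Lambda|e|^2,\qquad|\dot x-\hat{\mathcal A}x|\le\Lambda|e|,\\ \dot W\le-\mu^{-1}|e|^2+\Lambda|e|(|e|+|x|).\end{gathered}\tag{15}$$
The change of coordinates $X\mapsto(x,e)$, its inverse, and its first two derivatives in $p$ are also bounded by $N^{O(1)}$.

Let $\hat{\mathcal K}$ be continuously differentiable with $\|\hat{\mathcal K}\|\le2$, and let $V=x^\top\hat{\mathcal K}x+W$. For $\mu\le\delta/(27\Lambda^2)$, (15) and Young's inequality give
$$\dot V\le x^\top\hat{\mathcal L}_\mathrm cx+\frac\delta2|x|^2-\frac1{2\mu}|e|^2.\tag{16}$$

*Part ii.* Take $\hat{\mathcal K}$ from Lemma 2. By (16), a multiple of $V$ defines a $1$-certificate for (14) with margin $N^{-O(1)}$. Its first two derivatives are bounded by $N^{O(1)}$. Taylor's formula gives
$$\|\mathcal L_\mathrm d(p,hr)-h\mathcal L_\mathrm c(p,r)\|\le h^2N^{O(1)}.$$
For small $h$, the same function is therefore an $h$-certificate for the DT system, with margin $N^{-O(1)}$. This proves (i).

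*Part iii.* Put $\varepsilon=N^{-25}$. Consider a $1$-admissible trajectory whose duration $T\in[\varepsilon,3N]$ is a multiple of $h$. We claim that, in the coordinates $(x,e)$, the transition matrix of (14) is
$$\Phi=\operatorname{diag}\big(\hat\Phi(T,0),\,0\big)+O(\varepsilon).\tag{17}$$

With $\hat{\mathcal K}=I$, (16) gives $\dot V\le O(\theta)V$. Solutions with unit initial state are thus bounded by $N^{O(1)}$ on $[0,3N]$. Then (15) gives $\dot W\le-W/(2\Lambda\mu)+\mu N^{O(1)}$, so
$$|e(t)|\le N^{O(1)}\big(\exp(-t/(4\Lambda\mu))+\mu\big).$$
Variation of constants yields $|x(T)-\hat\Phi(T,0)x(0)|\le\mu N^{O(1)}$. None of these exponents depends on $\mu$, so (17) holds for small $\mu$.

Now fix $\mu$. The Euler factors $I+h\mathcal A(p(jh))$ differ from the exact one-step transition matrices by at most $h^2N^{O(1)}$. The same is true of the one-step transition matrices after $\mathcal A$ is perturbed by a matrix of norm at most $h$. There are at most $3N/h$ steps. By (2), for small $h$, (17) also holds for the DT system along the sampled trajectory and for the perturbed CT system.

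*Part iv.* Let $\mathcal K$ be a $(\nu/N)$-certificate for one of these systems, expressed in the coordinates $(x,e)$. Its condition number may be arbitrarily large. We must therefore remove the fast modes exactly.

Let $F_p$ be the transition matrix for resting at $p$ for the time $\varepsilon$, which means $\varepsilon/h$ steps in DT. By (17), $F_p=\operatorname{diag}(I_n,0)+O(\varepsilon)$. By Gershgorin's theorem, $n$ of its eigenvalues are $1+O(\varepsilon)$. The others, denoted $z_i$ and listed with multiplicity, are $O(\varepsilon)$. Define the real matrix
$$G_p=\prod_i\frac{F_p-z_iI}{1+|z_i|}=\operatorname{diag}(I_n,0)+O(\varepsilon).$$
Each factor has norm at most one for the complexified norm defined by $\mathcal K(p)$. Hence $G_p$ is a contraction from $\mathcal K(p)$ to itself.

The range of $G_p$ is the $n$-dimensional spectral subspace of $F_p$ for the eigenvalues near one. It is spanned by the first $n$ columns of $G_p$, so it is the graph of a matrix $Z_p=O(\varepsilon)$. Put
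$$\iota_p=\begin{bmatrix}I\\Z_p\end{bmatrix},\qquad\hat{\mathcal K}(p)=\iota_p^\top\mathcal K(p)\iota_p\succ0.\tag{18}$$

Take a trajectory from $p$ to $p'$ as in Lemma 3. Extend it by a rest of length between $\varepsilon$ and $2\varepsilon$, so that its duration is a multiple of $h$. Let $\Phi$ be the resulting transition matrix. Since $G_{p'}$ and $\iota_{p'}$ have the same range, there is a unique $\Psi$ with
$$G_{p'}\Phi\,\iota_p=\iota_{p'}\Psi.$$
Both $\Phi$ and $G_{p'}$ are contractions, so $\Psi$ is a contraction from $\hat{\mathcal K}(p)$ to $\hat{\mathcal K}(p')$. By (17), $\Psi=\hat\Phi(T,0)+O(\varepsilon)$. Thus (9) holds for large $N$, and Lemma 3 proves (ii). ∎

### D. Proof of Theorem 1

Apply Theorem 3 to the pattern of Lemma 1, and let $n_0$ be the resulting state dimension. Choose $b=\Theta(\log N)=\Theta(\ell^2)$ large enough to cover the data and the margin. The finitely many words for which $N$ is too small are handled by a table.

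If $\omega\notin\mathsf L$, the instance is positive. If $\omega\in\mathsf L$, it has no $(\nu/N)$-certificate, because an $O(N^{-3})$-solution would contradict Lemma 1(ii). For small $c$ we have $N\ge2^{cb}$.

The complement of $\mathsf L$ is EXPTIME-complete, so this proves hardness with the gap stated in (iii). Membership in EXPTIME is Theorem 2(i). Finally, suppose that a machine takes at most $2^{c\sqrt b}$ steps on all but finitely many of these instances. For small $c$, it would place $\mathsf L$ in $\mathrm{DTIME}(2^\ell)$, a contradiction. ∎

## V. Quadratic performance

Hardness is not confined to systems that are close to instability. Consider a CT system with $\nu=1$, a disturbance $w$, and a performance output $z$. Call $\gamma>0$ *certifiable* if some continuously differentiable $\mathcal K\succ0$ defines a quadratic storage function $V$ with
$$\dot V\le\gamma|w|^2-\gamma^{-1}|z|^2\tag{19}$$
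for all states, disturbances, and $(p,\dot p)\in\mathbb P\times\mathbb V_1$. This is the usual parameter-dependent bounded real inequality [3]. Let $\gamma^*$ be the infimum of the certifiable values.

**Theorem 4 (Hardness of $\mathscr L_2$-gain certification).** *For affine CT systems with $b$-bit data, $n_\mathrm p=2$, and $n_\mathrm x=n_0$, computing $\gamma^*$ with error at most $2^{-b}$ is EXPTIME-hard. It requires $2^{\Omega(\sqrt b)}$ deterministic steps on infinitely many instances. This holds even for systems known to have a parameter-dependent quadratic Lyapunov function with $\dot V\le-V$ when $w=0$.*

*Proof:* Take the systems (14) from the proof of Theorem 1. Replace the first equation by $\dot x=Cy-x+w$, and set $z=x$.

Let $V=x^\top\hat{\mathcal K}x+W$, and let $\dot V_0$ be its derivative along the original system (14). Write its gradient in $x$, at fixed $(y,\zeta)$, as $2(x+\chi)$. Then
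$$|\chi|\le\|\hat{\mathcal K}-I\|\,|x|+N^{O(1)}|e|,$$
with an exponent that does not depend on $\mu$. For the new system,
$$\dot V+|z|^2-|w|^2=\dot V_0+2\chi^\top(w-x)-|w-x|^2\le\dot V_0+|\chi|^2.\tag{20}$$
Take $\hat{\mathcal K}=I$ and $w=0$. For small $\mu$, (15), (16), and the equality in (20) give $\dot V\le-V$, for every word $\omega$.

If $\omega\notin\mathsf L$, take $\hat{\mathcal K}$ from Lemma 2. Then $|\chi|^2\le O(N^{-16})|x|^2+N^{O(1)}|e|^2$. By (16), the right side of (20) is nonpositive for small $\mu$. Hence $\gamma^*\le1$.

If $\omega\in\mathsf L$, suppose that $\gamma=1+h$ is certifiable. Substituting $w=z/\gamma$ in (19) gives a $1$-certificate for (14) perturbed by a matrix of norm $1-1/\gamma\le h$. This contradicts Theorem 3 and Lemma 1. Since certifiability is monotone in $\gamma$, we obtain $\gamma^*\ge1+h$.

Choosing $b=\Theta(\log N)$ with $2^{-b}<h/2$ separates the two cases. The conclusion follows as in Section IV-D. ∎

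## VI. Example

A small pattern shows that the certificates themselves can be complicated. The argument uses no complexity theory.

**Theorem 5 (Certificates of high degree).** *There are an integer $n_1$ and a constant $c>0$ with the following property, in both CT and DT. For every large $b$, there is a positive instance with $n_\mathrm p=2$ and $n_\mathrm x=n_1$ for which every polynomial or rational $\nu$-certificate, with or without a margin, has degree at least $2^{cb}$.*

*Proof:* Use the rules
$$f(\varphi_1)+f(\varphi_2)=2f(\varphi_3),\qquad f(\varphi_3)-f(\varphi_4)+1\le0,$$
where the equality counts as two inequalities, and take
$$\varphi_1(t)=\frac{(N-1)t}{N},\qquad\varphi_2=\varphi_1+\frac1N,\qquad\varphi_3\equiv\frac1{2N},\qquad\varphi_4\equiv0.$$
The function $\cos(\pi Na)$ is a regular solution. With $N=2^{\lfloor c_1b\rfloor}$ for a small constant $c_1>0$, Theorem 3 gives a positive instance.

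Let $\mathcal K$ be a $\nu$-certificate whose entries have numerators and denominators of degree at most $d$. Form $\hat{\mathcal K}$ by (18), and form $k$ and $f$ as in Lemma 3. Since $f$ is an $O(N^{-3})$-solution, induction on $i$ gives
$$(-1)^i\big(f(i/N)-f(1/(2N))\big)\ge1-O(N^{-2})>0,\qquad i=0,\dots,N.$$
The set $\Omega=\{a\in[0,1]:k(a)>k(1/(2N))\}$ thus has at least $N/2$ connected components.

The matrix $Z_p$ has an algebraic description. It is the only matrix with entries in $[-1,1]$ whose graph is invariant under the frozen system matrix in the coordinates $(x,e)$. Indeed, that system matrix commutes with $G_p$, so it preserves the graph of $Z_p$. Conversely, $F_p$ preserves any such graph and acts on it as $I+O(\varepsilon)$, so the graph is the spectral subspace for the eigenvalues near one.

Consequently $\Omega$ is the projection of a set of pairs $(a,Z)$ defined by $O(1)$ polynomial conditions of degree $O(d+1)$ in $O(1)$ variables. By the Oleĭnik–Petrovskiĭ–Thom–Milnor bound [13], such a set has at most $(d+2)^{O(1)}$ components. Hence $d\ge N^{\Omega(1)}$. ∎

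## VII. Conclusion

We have shown that deciding parameter-dependent quadratic stability with margin $2^{-b}$ is EXPTIME-complete in CT and in DT, for affine systems with two parameters and a fixed state dimension. No deterministic polynomial-time relaxation of this condition has bounded conservatism in the rate.

Several questions remain open. For fixed dimensions, the exponent in the running time lies between $\Omega(\sqrt b)$ and $O(b)$. The dimension $n_0$ is large and has not been optimized. The exact complexity with one parameter is not determined here, and in DT we have not excluded that one parameter already gives EXPTIME-hardness.

## Appendix A: Proof of Theorem 2

Put $\rho=2^{-b}$. In this appendix, "small" means at most a sufficiently high fixed power of $1/B$.

*Smoothing in CT.* Let $\psi$ be a product of copies of a fixed smooth probability density with compact support in $(0,1)$. For a Lipschitz $\mathcal K$ with $\|\mathcal K\|\le2$, put
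$$\mathcal K^\sigma(p)=\int\mathcal K\big((1-\sigma)p+\sigma u\big)\psi(u)\,du.$$
This function is smooth and keeps the eigenvalue bounds of $\mathcal K$. Its second partial derivatives are $O(\sigma^{-2})$. Suppose that $\mathcal L_\mathrm c\preceq-\rho'I$ holds almost everywhere for $\mathcal K$. Since $(1-\sigma)\mathbb V_\nu\subset\mathbb V_\nu$ and $\mathcal A$ is Lipschitz, $\mathcal K^\sigma$ satisfies $\mathcal L_\mathrm c\preceq(-\rho'+\sigma B^{O(1)})I$ everywhere.

*Part i.* Take a uniform grid whose small mesh $\kappa$ divides both $1$ and $\nu$. At each node $g$, introduce an unknown $K_g$ with $\frac\rho2I\preceq K_g\preceq2I$.

In DT, require $\mathcal L_\mathrm d(g,g'-g)\preceq-\frac\rho4I$ for all nodes with $g'-g\in\mathbb V_\nu$. For a positive instance, the nodal values of its certificate satisfy these LMIs with slack. Conversely, extend a solution to $\mathbb P$ by rounding each coordinate of $p$ down to the grid. This rounding preserves the rate constraint and changes $\mathcal A$ by at most $\kappa B^{O(1)}$. The extension is therefore a $\nu$-certificate.

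In CT, interpolate the $K_g$ multi-affinely on each cell. Require $\mathcal L_\mathrm c\preceq-\frac\rho4I$ at every vertex of every cell, using the derivatives from that cell, and at every vertex of $\mathbb V_\nu$. For a positive instance, the nodal values of $\mathcal K^\sigma$ satisfy these LMIs with slack $\rho/4$ when $\sigma$ and then $\kappa$ are small.

Conversely, consider a solution of the CT LMIs. On each cell, both $\mathcal K$ and $\sum_ir_i\partial_i\mathcal K$ are multi-affine. They are thus convex combinations of their vertex values, with the same weights. Since $\mathcal A$ varies by at most $\kappa B^{O(1)}$ on a cell, $\mathcal L_\mathrm c\preceq-\frac\rho8I$ almost everywhere. Smoothing gives a $\nu$-certificate.

In both cases there are $B^{O(n_\mathrm p)}$ LMIs. Their solution set is bounded. It is empty for a negative instance and contains a cube of side $B^{-O(1)}$ for a positive one. The ellipsoid method [23] distinguishes these cases in time $B^{O(n_\mathrm p)}$.

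*Part ii.* With one parameter, each CT inequality involves at most two adjacent nodes. For a positive instance, the entries of a solution can be chosen with $O(\log B)$ bits. A nondeterministic machine guesses the $K_g$ from left to right and stores two at a time. Savitch's theorem gives a deterministic polynomial-space algorithm.

*Part iii.* For a positive instance, all transition matrices satisfy
$$\|\Phi(t,s)\|\le\rho^{-1/2}e^{-\rho(t-s)/2}.$$
Choose an integer $T=B^{O(1)}$ for which the right side is at most $1/4$ at $t-s=T$.

In DT, consider products of the factors $\mathcal A(g_j)$ along grid sequences with increments in $\mathbb V_\nu$. In CT, take a small step $h$ dividing $T$ and a small mesh dividing $1$ and $h\nu$. Consider products of the factors $I+h\mathcal A(g_j)$ along grid sequences with increments in $\mathbb V_{h\nu}$.

Each grid sequence samples an admissible trajectory, and the samples of each admissible trajectory round down to a grid sequence. The sum of the one-step errors up to time $T$ can be made small. Applying (2) in each direction gives two implications.

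- For a positive instance, all grid products up to time $T$ have norm at most $2^b+1$, and those of duration $T$ have norm at most $1/3$.
- If these norms are at most $2^b+3$ and $2/3$, respectively, then $\|\Phi(T,0)\|\le3/4$ for all admissible trajectories. The system is then uniformly exponentially stable.

A nondeterministic machine guesses a grid sequence one step at a time. It stores the current node, a counter, and the current product rounded to $O(\log B)$ bits. It reports a violation if the stored product has norm above $2^b+2$, or above $1/2$ at time $T$.

The accumulated rounding error is a sum of single rounding errors, each multiplied by a shorter exact grid product. With enough bits, it stays below $1/6$ as long as all shorter products have norm at most $2^b+3$. Hence no run reports a violation for a positive instance. Conversely, if no run reports one, induction on the length establishes the hypothesis of the second implication. We accept exactly when no run reports a violation. By Savitch's theorem, this can be decided in polynomial space. ∎

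## Appendix B: Proof of Lemma 1

*Part i: the machine.* By padding, $\mathrm{DTIME}(2^{O(\ell)})$ contains an EXPTIME-complete language. By the time hierarchy theorem, it also contains a language outside $\mathrm{DTIME}(2^\ell)$. Let $\mathsf L$ be their disjoint union.

We need a machine with fair coin tosses and free choices, where each choice may depend on all earlier tosses. It must use $O(\ell^2)$ cells and halt on every run. Its maximal acceptance probability must be $1$ if $\omega\in\mathsf L$ and at most $1/2$ otherwise. This is a case of the result of [15]. We include a proof to make the model and the space bound explicit.

View a one-tape decider for $\mathsf L$ as a cellular automaton on a ring of $2^k$ cells, with $k=O(\ell)$. It runs for $T=2^{O(\ell)}$ steps and leaves its answer in cell $0$. Embed its alphabet in a field $\mathbb F$ of characteristic two and size $2^{\Theta(\ell)}$. The local rule is then a polynomial $P$ of bounded degree. Let $X_t:\mathbb F^k\to\mathbb F$ be the multilinear extension of row $t$. Then
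$$X_{t+1}(z)=\sum_{i,j,l\in\{0,1\}^k}E(z,i,j,l)\,P\big(X_t(i),X_t(j),X_t(l)\big),$$
where $E$ is the multilinear extension of the indicator of $(i,j,l)=(z-1,z,z+1)$ on the ring.

The machine starts with the claim that $X_T(0)$ is the accepting symbol. It reduces a claimed value of $X_{t+1}$ to a claimed value of $X_t$ as follows, and rejects whenever a check fails.

1) For each of the $3k$ summation variables in turn, it chooses a univariate polynomial of bounded degree, meant to be the remaining sum as a function of that variable. It checks that the values at $0$ and $1$ add up to the current claim. It then draws the variable at random and takes the value of the polynomial as the new claim.

2) It chooses values for $X_t$ at the three resulting points and checks them against the last claim.

3) For each of the $k$ coordinates in turn, it chooses three affine polynomials, meant to be $X_t$ at the three points with that coordinate left free. It checks them against the three claims. It then draws one common random value for the coordinate and updates the claims. At the end the three points coincide, and it checks that the claims agree.

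The final claim about $X_0$ is checked directly. Both $E$ and $X_0$ can be evaluated by summation in space $O(k\log|\mathbb F|)=O(\ell^2)$, which also suffices for all stored data.

If the initial claim is true, truthful choices always lead to acceptance. If some claim is false before a round and the checks pass, then some claim is false after it, except with probability $O(1/|\mathbb F|)$. This is because distinct polynomials of bounded degree agree at $O(1)$ points. There are $O(kT)$ rounds, so a large enough field gives a total error of at most $1/2$.

*Part ii: the rules.* By sweeping repeatedly over a circular tape, put the machine in the following form. It has $Q$ states, the alphabet $\{0,\dots,\beta-1\}$, and a tape word of length $\ell'=\Theta(\ell^2)$. Each move deletes the first symbol and appends one symbol. Each pair of a state and a first symbol is accepting, rejecting, a choice between two moves, or a coin toss between two moves. A deterministic step is a choice between two equal moves.

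Put $N=\beta^{\ell'-1}$ and $o=Q\beta N$. A configuration with state $q\in\{0,\dots,Q-1\}$, first symbol $\sigma$, and remaining word of base-$\beta$ value $u$ receives the number
$$s(u)=(q\beta+\sigma)N+u.$$
If move $j\in\{0,1\}$ enters state $q_j$ and appends $\sigma_j$, the next configuration has the number
$$s_j(u)=q_j\beta N+\beta u+\sigma_j.$$
Let $s_*$ be the number of the initial configuration.

Write $F(y)=f(y/(o+N))$ and $G(u)=F(o+u)-F(o)$. For all real $u=(N-1)t\in[0,N-1]$, impose
$$F(o+u+1)-F(o+u)\le0,\qquad F(s_*)-F(o)\le\tfrac12.\tag{21}$$
For each pair $(q,\sigma)$, impose the rule that corresponds to its type:
$$\begin{aligned}F(s_j(u))-F(s(u))&\le G(u),\quad j=0,1&&\text{(choice)},\\F(s_0(u))+F(s_1(u))-2F(s(u))&\le2G(u)&&\text{(coin)},\\1+F(o)-F(s(u))&\le G(u)&&\text{(accepting)}.\end{aligned}\tag{22}$$
These rules have the form (3). Their number and coefficients do not depend on $\omega$, and the coefficients of each rule sum to zero. The role of $G$ is to relax (22) when $u$ is not close to an integer.

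*Part iii: the case $\omega\notin\mathsf L$.* Let $\operatorname{val}(s)\in[0,1]$ be the supremum of the acceptance probability from configuration $s$. It equals one at accepting configurations, the maximum of the two next values at choices, and their mean at coin tosses.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. On $[0,o]$, put
$$F(y)=\sum_{s=0}^{o-1}\operatorname{val}(s)\chi(y-s).$$
On $[o,o+N]$, let $F$ be a fixed smooth $1$-periodic function with values in $[0,1]$. Choose it to vanish near the integers and to equal one at distance at least $1/(4\beta)$ from them.

Then (21) holds, since $\operatorname{val}(s_*)\le1/2$. If $u$ is within $1/(4\beta)$ of an integer, the left sides of (22) are nonpositive by the properties of $\operatorname{val}$. Otherwise $G(u)=1$, and (22) follows from $0\le F\le1$. The derivatives of $F$ are $O(1)$, so $f$ is a regular solution for a large enough $C_0$.

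*Part iv: the case $\omega\in\mathsf L$.* Let $f$ be an $\varepsilon$-solution. By (21), $G(u)\le N\varepsilon$ at the integers $u\in[0,N-1]$.

A configuration of value one is accepting, or is a choice with a successor of value one, or is a coin toss with two such successors. Every run from $s_*$ halts, so it visits no configuration twice and has at most $o$ configurations. Backward induction with (22), over the reachable configurations of value one, gives
$$F(s_*)-F(o)\ge1-(N+1)\,o\,\varepsilon.$$
By (21), the left side is at most $\frac12+\varepsilon$. Since $o=Q\beta N$, this is impossible for $\varepsilon\le1/(C_0N^2)$ when $C_0$ is large enough. ∎
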